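# Minimax Fluctuations of the KL Loss in Discrete Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tightly the KL loss of a discrete distribution estimator can concentrate around its mean, if the estimator is designed for that purpose. Given $n\ge k$ samples over $k$ symbols, the smallest worst-case variance of the loss among estimators with risk at most $r$ is $\Theta(ke^{-r}/n^2)$, for $k/n\le r\le\log k-4$. For vanishing risk and $n\gg k$ it is $(1+o(1))(k-1)/(2n^2)$, and the Laplace estimator attains it. For fixed $k$, we find the exact asymptotic constant whenever $e^r$ is an integer.

## 1 Introduction

The error of a distribution estimator is a random variable, and its expectation describes it well only if it is concentrated. For Kullback–Leibler (KL) divergence, concentration around the mean has been studied for specific estimators. Here we optimize over the estimator: *how small can the fluctuations of the loss be made, and how much accuracy does this cost?*

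Let $\Delta_k$ be the set of distributions on $[k]=\{1,\dots,k\}$, with $k\ge2$. We write $u$ for the uniform distribution and $H$ for entropy, in nats. An estimator is a map $\hat p\colon[k]^n\to\Delta_k$, applied to $n\ge2$ independent samples $X^n$ from an unknown $p\in\Delta_k$. Its loss is $\mathrm{KL}(p\|\hat p)=\sum_ip_i\log(p_i/\hat p_i)$. We measure it by
$$
R(\hat p)=\max_{p}\mathbb E_p[\mathrm{KL}(p\|\hat p)],\qquad D(\hat p)=2n(n-1)\max_p\operatorname{Var}_p(\mathrm{KL}(p\|\hat p)),
$$
and consider only estimators whose risk $R$ is finite. One can think of $D$ as a number of degrees of freedom, since a loss distributed as $\chi^2_d/(2n)$ has $D\approx d$.

**The Laplace estimator.** If $N_i$ is the count of symbol $i$, the Laplace estimator is $\hat p^1_i=(N_i+1)/(n+k)$. It satisfies [13]
$$
R(\hat p^1)\le (k-1)/n.\tag{1}
$$
Following tail bounds in [3, 7], Canonne, Sun and Suresh [4] bounded the upward deviation of its loss from the mean by $O(\sqrt k\log^{5/2}(k/\delta)/n)$, with probability $1-\delta$, for $n\ge k$. They also gave a variance lower bound of $k/(32n^2)$ at $p=u$ for $n\ge10k$, and argued heuristically that the true value is about $k/(2n^2)$.

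Later work determined the minimax quantiles of the loss up to constants [12] (see also [9]), and the expected loss of add-constant estimators at every $p$, again up to constants [15].

**Fluctuations of arbitrary estimators.** These results do not show that $\sqrt k/n$ is a barrier for other estimators. The lower bound of [4] uses the formula for $\hat p^1$, and minimax lower bounds say that the loss is large without saying that it varies. Indeed, the constant estimator $\hat p=u$ has $D=0$ and $R=\log k$. We therefore study
$$
V_{n,k}(r)=\inf_{\hat p\,:\,R(\hat p)\le r}\ \max_p\operatorname{Var}_p(\mathrm{KL}(p\|\hat p)),
$$
which to our knowledge has not been considered before.

**Theorem 1 (Main theorem).**

(a) *For all $n\ge k$ and $\frac{k-1}n\le r\le\log k-4$, up to absolute constants,*
$$V_{n,k}(r)\asymp\frac{ke^{-r}}{n^2}.$$

(b) *If $n/k\to\infty$ and $r\to0$ with $r\ge\frac{k-1}n$, where $k$ may be fixed or growing, then*
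$$V_{n,k}(r)=(1+o(1))\frac{k-1}{2n^2},$$
*and the Laplace estimator attains this value.*

(c) *Fix integers $1\le b\le k$. If $n\to\infty$ and $r\to\log b$ with $r\ge\log b+\frac kn$, then*
$$2n^2\,V_{n,k}(r)\to\lceil k/b\rceil-1.$$

Explicit versions appear in Theorems 2–4. By (b), the standard deviation $\sqrt{k/2}/n$ observed in [4] is a limit for every uniformly consistent estimator, however slowly it converges. By (a) and (c), reducing the variance by a factor $b$ costs about $\log b$ in risk, and this cost does not shrink with more samples. An optimal method is to merge the symbols into blocks of size $b$.

**Remark 1.** The variance of the loss differs from the variance of the estimator, which is the subject of bias–variance lower bounds such as [5, 10]. An estimator can vary widely along a level set of $\mathrm{KL}(p\|\cdot)$ while its loss stays constant. Variance bounds for the reverse divergence of the empirical distribution are given in [11].

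**Remark 2.** The closest relative of (c) is a theorem of Rauh [14, Theorem 28], which involves no sampling. It states that a $d$-dimensional exponential family on $[k]$ has worst-case KL approximation error at least $\log\frac k{d+1}$, with equality only for partitions into equal blocks. In our setting no model is given, and the main work is to extract a dimension from a variance bound.

One consequence is that the factor $\sqrt k/n$ in a two-sided concentration bound cannot be improved by any estimator with bounded risk (Corollary 1).

## 2 Analysis sketch

Let $\ell=\ell(X^n)$ be the vector with entries $\ell_i=-\log\hat p_i$, which are finite because $R<\infty$. Set
$$
m(p)=\mathbb E_p[\ell],\qquad\Phi(p)=\langle p,m(p)\rangle .
$$
The loss is $\langle p,\ell\rangle-H(p)$. Hence $H\le\Phi\le H+R$, and the centered loss is $\langle p,\ell\rangle-\Phi(p)$.

The usual route to a variance lower bound is the Cramér–Rao inequality, which correlates the statistic with the score. This fails here, because the loss of a good estimator is nearly quadratic in the sampling error and so nearly uncorrelated with the score. As in Bhattacharyya's bounds [2], we use second-order statistics instead. If $g$ is symmetric and $\mathbb E[g(y,X_1)]=0$ for all $y$, then
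$$
\mathbb E\Big[\Big(\sum_{a\ne a'}g(X_a,X_{a'})\Big)^2\Big]=2n(n-1)\,\mathbb E[g(X_1,X_2)^2].\tag{2}
$$
The resulting bound involves second derivatives of $m$, which the risk does not control pointwise. We proceed in three steps.

1. We average over a face of the simplex, in the spirit of the van Trees inequality [6]. This turns the derivatives into the difference between the averages of $\Phi$ on the face and on its boundary (Lemma 1). These differences telescope over dimensions.
2. To get exact constants at positive risk, we let $n\to\infty$. The limit of $\Phi$ solves a first-order equation (Lemma 2), whose characteristics turn a bound on the norm of the Hessian into a bound on its rank.
3. For the upper bound, we compute the Hoeffding decomposition [8] of the Laplace loss and reduce its variance to a scalar inequality (Lemma 3).

We now state the three lemmas, which are proved in the appendices. Write $\Delta_S$ for the set of distributions supported in $S$.

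**Lemma 1.** *Let $|S|=s\ge2$, let $f\colon S^n\to\mathbb R^S$, and set $\Psi(x)=\mathbb E_{Y^n\sim x}\langle x,f(Y^n)\rangle$. Let $x$ be uniform on $\Delta_S$, let $Y^n$ be i.i.d. from $x$, and let $x'$ be uniform on a uniformly chosen facet of $\Delta_S$. Then*
$$
s(s-1)\big(\mathbb E\Psi(x)-\mathbb E\Psi(x')\big)=\mathbb E\big[(T_2+2T_1)\langle x,f(Y^n)\rangle\big],
$$
*where*
$$
T_1=\sum_a\Big(\frac1{x_{Y_a}}-s\Big),\qquad T_2=\sum_{a\ne a'}\Big(\frac{\mathbf 1\{Y_a=Y_{a'}\}}{x_{Y_a}}-1\Big).
$$

Let $\Omega$ be the relative interior of $\Delta_k$.

**Lemma 2.** *Fix $k$. Suppose that, along a sequence $n\to\infty$, estimators $\hat p_n$ satisfy $\limsup R(\hat p_n)\le r<\infty$ and $D(\hat p_n)\to d<\infty$. Then there is a function $F$ on $(0,\infty)^k$, homogeneous of degree one and with locally Lipschitz gradient, such that:*

(i) *$F\le H+r$ on $\Omega$;*

(ii) *$\sum_ie^{-\partial_iF}=1$ everywhere;*

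(iii) *for almost every $p\in\Omega$, the gradient is differentiable at $p$, with a symmetric derivative $A(p)$ satisfying $\sum_{i,l}p_ip_lA_{il}(p)^2\le d$.*

For the last lemma, let
$$
w(t)=\frac{t}{-\log(1-t)}=\int_0^1(1-t)^a\,da .
$$
This function decreases from $1$ to $0$ on $[0,1]$, so there is a random variable $U\in[0,1]$ with $\Pr(U>t)=w(t)$. For $x\in(0,1)$, let $Z\sim\mathrm{Bin}(n,xU)$ given $U$, and define
$$
\omega_j(x)=\Pr(Z\ge j),\qquad I(x)=n(n-1)x^2\int_0^1(1-w(t))(1-xt)^{n-2}\,dt .
$$

**Lemma 3.** *For all $n\ge2$ and $x\in(0,1)$, we have $nx(1-\omega_1(x))^2+\omega_2(x)I(x)\le\frac12$.*

## 3 Analysis

We begin with an inequality between $R$ and $D$ that holds at every sample size. Let $h$ denote binary entropy.

**Lemma 4.** *For every estimator, every $\varepsilon\in(0,1)$ and every $1\le j\le k$,*
$$
R+h(\varepsilon)\ge\sum_{s=j+1}^k\frac1s\left(1-\varepsilon-(1+\eta_s)\sqrt{\frac D{s-1}}\right),\qquad\eta_s=2\sqrt{\frac s{n-1}\log\frac{4k}{\varepsilon s}}.
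$$

*Proof.* For $s\in[k]$, draw a uniform $s$-subset $S$ of $[k]$ and a uniform $x\in\Delta_S$. Put $p=(1-\varepsilon)x+\varepsilon u$ and $\phi_s=\mathbb E\Phi(p)$. Generate $X^n\sim p$ by drawing $Y^n\sim x$ and replacing each sample, independently with probability $\varepsilon$, by a uniform symbol.

For $s\ge2$, apply Lemma 1 with $f_i(Y^n)=\mathbb E[(1-\varepsilon)\ell_i+\varepsilon\langle u,\ell\rangle\mid Y^n]$. Then $\langle x,f(Y^n)\rangle=\mathbb E[\langle p,\ell\rangle\mid x,Y^n]$ and $\Psi(x)=\Phi(p)$. Both $T_1$ and $T_2$ have mean zero given $x$. Averaging over $S$ therefore gives
$$
s(s-1)(\phi_s-\phi_{s-1})=\mathbb E\big[(T_2+2\bar T_1)(\langle p,\ell\rangle-\Phi(p))\big],\tag{3}
$$
where $\bar T_1=\mathbb E[T_1\mid x,X^n]$. By (2), $\mathbb E[T_2^2]=2n(n-1)(s-1)$.

To bound $\bar T_1$, use Bayes' rule and $\sum_{l\in S}(1-sx_l)=0$ to get
$$
\mathbb E\Big[\frac1{x_{Y_a}}-s\;\Big|\;x,\,X_a=i\Big]=\frac{(1-\varepsilon)(1-sx_i)\mathbf 1\{i\in S\}}{p_i}.
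$$
Let $\alpha=\varepsilon s/k\le1$, and let $z$ have the law of $sx_i$ for $i\in S$. It has mean one and density $\frac{s-1}s(1-z/s)^{s-2}\le1$, so $\mathbb E(z-1)_+=\mathbb E(1-z)_+\le\frac12$. Given $x$, the variable $\bar T_1$ is a sum of $n$ independent centered terms. Since $p_i\ge(1-\varepsilon)(x_i+\varepsilon/k)$,
$$
\mathbb E[\bar T_1^2]\le ns^2\,\mathbb E\frac{(1-z)^2}{z+\alpha}\le ns^2\Big(\int_0^1\frac{dz}{z+\alpha}+\frac12\Big)\le ns^2\log\frac4\alpha .
$$
Applying Cauchy–Schwarz to (3), and using $s\le2(s-1)$, we obtain
$$
\phi_s-\phi_{s-1}\le\frac{1+\eta_s}s\sqrt{\frac D{s-1}}.\tag{4}
$$

On the other hand, the entropy of a mixture satisfies
$$0\le H(p)-(1-\varepsilon)H(x)-\varepsilon\log k\le h(\varepsilon),$$
and a uniform $x\in\Delta_S$ has $\mathbb EH(x)=\sum_{i=2}^s1/i$. As $H\le\Phi\le H+R$,
$$
\phi_k-\phi_j\ge(1-\varepsilon)\sum_{s=j+1}^k\frac1s-h(\varepsilon)-R.
$$
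Summing (4) over $s>j$ completes the proof. ∎

Two choices of the parameters give the finite-sample lower bounds.

**Theorem 2.** *For $n\ge k$, every estimator satisfies*
$$
\sqrt{\frac D{k-1}}\ge1-\sqrt{2R}-5\sqrt{\frac kn\log\frac{8n}k}\tag{5}
$$
*and*
$$
R+\log(2+25D)\ge\log k-3.\tag{6}
$$
*In particular, $D\ge ke^{-R}/2000$ whenever $R\le\log k-4$.*

*Proof.* For (5), take $\varepsilon=k/(2n)$ and write $\gamma=\frac kn\log\frac{8n}k$. Then
$$\eta_s\le\eta_k\le\sqrt{8\gamma},\qquad h(\varepsilon)\le\varepsilon\log(e/\varepsilon)\le\gamma/2,\qquad\varepsilon\le\sqrt\varepsilon\le\sqrt\gamma/2.$$
Put $c=1-\varepsilon$ and $\theta=(1+\sqrt{8\gamma})\sqrt D$. The numbers $c-\theta/\sqrt{s-1}$ are nondecreasing in $s$, so we can choose $j$ in Lemma 4 to keep exactly the positive ones. This gives
$$
R+\frac\gamma2\ge\frac1k\int_0^{k-1}\Big(c-\frac\theta{\sqrt t}\Big)_+dt=\frac{(c\sqrt{k-1}-\theta)_+^2}{ck}\ge\frac12\Big(c-\frac\theta{\sqrt{k-1}}\Big)_+^2 .
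$$
Hence $(1+\sqrt{8\gamma})\sqrt{D/(k-1)}\ge1-\sqrt{2R}-\frac32\sqrt\gamma$. This implies (5) if $D\le k-1$, and otherwise (5) is trivial.

For (6), take $j=\lfloor25D\rfloor+1$. We may assume $j<k$, since otherwise $2+25D>k$. Let $\varepsilon=j/(2k)$ and $\lambda=\log(k/j)$. We have
$$
\log\frac k{j+1}\le\sum_{s=j+1}^k\frac1s\le\lambda,\qquad\sum_{s>j}\frac1{s\sqrt{s-1}}\le\sum_{s>j}\Big(\frac2{\sqrt{s-1}}-\frac2{\sqrt s}\Big)=\frac2{\sqrt j}.
$$
Since $n-1\ge k/2$,
$$
\sum_{s=j+1}^k\frac{\eta_s}{s\sqrt{s-1}}\le4\lambda\sqrt{\frac{2\lambda+\log8}k}=\frac4{\sqrt j}\sqrt{(2\lambda^3+\lambda^2\log8)e^{-\lambda}}\le\frac8{\sqrt j},
$$
where we used $\lambda^3e^{-\lambda}\le27/e^3$ and $\lambda^2e^{-\lambda}\le4/e^2$. Also, $h(\varepsilon)+\varepsilon\lambda\le\log2+\frac1{2e}<1$. Lemma 4 now yields
$$
R\ge\log\frac k{j+1}-1-10\sqrt{D/j}\ge\log\frac k{2+25D}-3.
$$
Finally, if $R\le\log k-4$, then $ke^{-R-3}\ge e$, and so $25D\ge(1-2/e)ke^{-R-3}\ge ke^{-R}/80$. ∎

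**Corollary 1.** *Let $n\ge k$ and $a>0$. Suppose that an estimator with $R\le\log k-4$ satisfies, for all $p$ and all $\delta\in(0,1)$,*
$$
\big|\mathrm{KL}(p\|\hat p)-\mathbb E_p[\mathrm{KL}(p\|\hat p)]\big|\le\tau\log^a(e/\delta)
$$
*with probability at least $1-\delta$. Then $\tau\ge c_a\sqrt{ke^{-R}}/n$, where $c_a>0$ depends only on $a$.*

*Proof.* Integrating the quantile bound shows that the variance is at most $\tau^2\int_0^1\log^{2a}(e/\delta)\,d\delta$. Now apply Theorem 2. ∎

We next remove the slack in the constants of (6) when $k$ is fixed. The key step is the following.

**Lemma 5.** *If $F$ is as in Lemma 2, then $\operatorname{rank}A(p)\le d$ for almost every $p\in\Omega$.*

*Proof.* Let $q(p)=(e^{-\partial_iF(p)})_{i\in[k]}$, which lies in $\Omega$ by (ii). Let $\mathcal G\subseteq\Omega$ be the set of full measure on which (iii) holds. On $\mathcal G$, the derivative of $q$ is $J=-\operatorname{diag}(q)A$. Homogeneity gives $Ap=0$, and differentiating (ii) gives $Aq=0$. Therefore $J(q-p)=0$, and the range of $J$ is tangent to $\Omega$.

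Let $\varphi_t$ be the flow of the locally Lipschitz vector field $q(p)-p$ on $\Omega$. It exists for all $t\ge0$, because $\varphi_t(p)\ge e^{-t}p$ coordinatewise. Each $\varphi_t$ is locally bi-Lipschitz, so preimages of null sets are null.

By Fubini's theorem, almost every trajectory lies in $\mathcal G$ at almost every time. Along such a trajectory, $q$ is locally Lipschitz with derivative $J(q-p)=0$ almost everywhere, so it is constant. By continuity, $q$ is constant along every trajectory. Solving the differential equation gives
$$
\varphi_t(p)=e^{-t}p+(1-e^{-t})q(p),\qquad q(\varphi_t(p))=q(p).\tag{7}
$$

For almost every $p$, we have $\varphi_t(p)\in\mathcal G$ for all integers $t\ge0$. Fix such a $p$. The matrix $J(p)$ is similar to the symmetric matrix $-\operatorname{diag}(q)^{1/2}A\operatorname{diag}(q)^{1/2}$. So it has $\operatorname{rank}A(p)$ independent eigenvectors with nonzero real eigenvalues, and these eigenvectors are tangent to $\Omega$.

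Let $v$ be one of them, with eigenvalue $\mu$. Differentiating (7) in the direction $v$ gives
$$
\big(e^{-t}+(1-e^{-t})\mu\big)\,J(\varphi_t(p))\,v=\mu v .
$$
Thus $v$ is also an eigenvector of $J(\varphi_t(p))$, with an eigenvalue that tends to $1$. All eigenvalues of $J(\varphi_t(p))$ are real, so
$$
\operatorname{rank}A(p)\le\liminf_{t\to\infty}\operatorname{tr}\big(J(\varphi_t(p))^2\big)=\liminf_{t\to\infty}\sum_{i,l}q_i(p)q_l(p)A_{il}(\varphi_t(p))^2\le d.
$$
The last step uses (iii) at $\varphi_t(p)$, together with $\varphi_t(p)\to q(p)\in\Omega$. ∎

**Theorem 3.** *Fix $k$ and $r\ge0$. Every sequence of estimators with $\limsup_nR(\hat p_n)\le r$ satisfies*
$$
\liminf_{n\to\infty}D(\hat p_n)\ge\lceil ke^{-r}\rceil-1.
$$

*Proof.* We may pass to a subsequence on which $D(\hat p_n)$ converges to its lower limit $d$, and assume $d<\infty$. Take $F$ from Lemma 2. We show that $F$ is maximized near distributions of small support. This parallels a property of maximizers of the divergence from an exponential family [1].

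Let $0<\eta<1/k$. For $c\in\Omega$, the simplex $\Sigma=(1-\eta)\Delta_k+\eta c$ lies in $\Omega$ and contains $u$. By Lemma 5 and Fubini's theorem, we can choose $c$ so that $A$ exists and has rank at most $d$ almost everywhere on each face of $\Sigma$.

Let $f$ be the restriction of $F$ to a face of dimension greater than $d$. We use the Alexandrov maximum principle argument. The gradient of $f$ is Lipschitz and has a singular derivative almost everywhere, so its image is null by the area formula. Suppose the maximum of $f$ exceeded its maximum on the boundary of the face. Then $f-\langle\xi,\cdot\rangle$ would have an interior maximizer for every small $\xi$ parallel to the face. The image of $\nabla f$ would then contain a ball, a contradiction.

Descending through the faces, we find that $\max_\Sigma F$ is attained on a face with at most $\lfloor d\rfloor+1$ vertices. On that face, $H\le\log(\lfloor d\rfloor+1)+h(\eta)+\eta\log k$. Euler's identity and (ii) give
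$$F(u)=\langle u,\nabla F(u)\rangle=\log k+\mathrm{KL}(u\|q(u))\ge\log k.$$
Using (i) and letting $\eta\to0$, we conclude that $\log k\le r+\log(\lfloor d\rfloor+1)$. ∎

## 4 Upper bound

We now show that these lower bounds are attained. The Laplace estimator has $D\le k-1$ with no error term, even when some symbols are rare.

**Theorem 4.** *For all $n\ge2$, all $k$ and all $p\in\Delta_k$,*
$$
\operatorname{Var}_p(\mathrm{KL}(p\|\hat p^1))\le\frac{k-1}{2n(n-1)}.
$$
*At $p=u$, the variance is at least $1-4k/n$ times this bound.*

*Proof.* Up to an additive constant, the loss is $L=-\sum_ip_i\log(N_i+1)$. It is deterministic if $p$ is a point mass. Otherwise we restrict all sums to the support of $p$, where $0<p_i<1$. Frullani's integral gives
$$
\log(N+1)=\int_0^1\big(1-(1-t)^N\big)\frac{w(t)}t\,dt.\tag{8}
$$
Let $\xi_{a,i}=\mathbf 1\{X_a=i\}-p_i$. Expanding $(1-t)^{N_i}=\prod_a(1-tp_i-t\xi_{a,i})$ in (8), we get
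$$
L-\mathbb EL=\sum_{\emptyset\ne S\subseteq[n]}(-1)^{|S|}\sum_ip_i\beta_{|S|}(p_i)\prod_{a\in S}\xi_{a,i},
$$
where $\beta_j(x)=\int_0^1t^{j-1}(1-xt)^{n-j}w(t)\,dt$. Terms with different $S$ are orthogonal, so
$$
\operatorname{Var}L=\sum_{j=1}^n\binom nj\Big[\sum_ip_i^{j+2}(1-p_i)^j\beta_j(p_i)^2+(-1)^j\sum_{i\ne l}(p_ip_l)^{j+1}\beta_j(p_i)\beta_j(p_l)\Big],\tag{9}
$$
and each bracket is nonnegative. The derivative in $t$ of $\Pr(\mathrm{Bin}(n,xt)\ge j)$ is $j\binom njx^jt^{j-1}(1-xt)^{n-j}$. Integrating it against $w(t)=\Pr(U>t)$ shows that
$$
\omega_j(x)=j\binom njx^j\beta_j(x).
$$
We also use the identity
$$
w(t)\sum_{j\ge2}\frac{t^{j-1}}j=1-w(t).\tag{10}
$$
It implies $tw(t)\le2(1-w(t))$, and hence $\omega_2\le2I$. We split (9) into three parts.

*The term $j=1$.* This is $1/n$ times the variance of $\omega_1(p_i)$ for $i\sim p$. Replacing $\omega_1$ by $1-\omega_1\ge0$ and dropping the cross terms, which are nonpositive, bounds it by
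$$
\frac1n\sum_ip_i(1-p_i)(1-\omega_1(p_i))^2 .
$$

*Diagonal terms with $j\ge2$.* Write $x=p_i$. Using $\omega_j\le\omega_2$, the bound $(1-x)^{j-2}\le(1-xt)^{j-2}$ and (10), the contribution of $i$ is
$$
\sum_{j=2}^n\frac{\omega_j(x)}jx^2(1-x)^j\beta_j(x)\le\frac{(1-x)^2\omega_2(x)I(x)}{n(n-1)}.
$$

*Off-diagonal terms with $j\ge2$.* For a pair $i\ne l$, we may assume by symmetry that $p_i\le\frac12$. Its contribution is
$$
p_ip_l\sum_{j=2}^n(-1)^j\,p_i^j\beta_j(p_i)\,\frac{\omega_j(p_l)}j .
$$
Since $p_it\le1-p_it$, the factor $p_i^j\beta_j(p_i)$ is nonincreasing in $j$, as is $\omega_j(p_l)/j$. The alternating sum is therefore at most its first term. By the AM–GM inequality and $\omega_2\le2I$, all pairs together contribute at most
$$
\sum_{i\ne l}\frac{p_ip_l\,\omega_2(p_i)\omega_2(p_l)}{2n(n-1)}\le\sum_i\frac{p_i(1-p_i)\omega_2(p_i)I(p_i)}{n(n-1)}.
$$

Adding the three parts and applying Lemma 3,
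$$
\operatorname{Var}L\le\sum_i\frac{1-p_i}{n(n-1)}\Big[np_i(1-\omega_1(p_i))^2+\omega_2(p_i)I(p_i)\Big]\le\frac{k-1}{2n(n-1)}.
$$

At $p=u$, the term $j=2$ of (9) equals $\omega_2(1/k)^2\frac{k-1}{2n(n-1)}$. Since $w(t)\ge1-t$, the variable $U$ stochastically dominates a uniform one. So
$$1-\omega_2(1/k)\le\int_0^1\Pr(\mathrm{Bin}(n,t/k)\le1)\,dt\le\frac{2k}{n+1},$$
which proves the second claim. ∎

To reduce the variance further, we run the Laplace estimator on a coarser alphabet.

**Corollary 2.** *For every integer $b\ge1$, there is an estimator with $R\le\log b+(k-1)/n$ and $D\le\lceil k/b\rceil-1$.*

*Proof.* Partition $[k]$ into $k'=\lceil k/b\rceil$ blocks of size at most $b$. Let $P$ be the induced distribution on blocks and $\hat P^1$ its Laplace estimate. Set $\hat p_i=\hat P^1_B/|B|$ for $i\in B$. With $u_B$ uniform on $B$, the chain rule gives
$$
\mathrm{KL}(p\|\hat p)=\mathrm{KL}(P\|\hat P^1)+\sum_BP_B\,\mathrm{KL}\big(p(\cdot\mid B)\,\|\,u_B\big).
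$$
The last sum is deterministic and at most $\log b$. Apply (1) and Theorem 4 on $k'$ symbols. ∎

*Proof of Theorem 1.* In (a), the lower bound is the last claim of Theorem 2. For the upper bound, use Corollary 2 with $b=\max(1,\lfloor e^{r-1}\rfloor)$, which gives $R\le r$ and $D\le2e\cdot ke^{-r}$. Part (b) follows from (1), (5) and Theorem 4. Part (c) follows from Theorem 3 and Corollary 2. ∎

**Remark 3.** The amount of smoothing matters in (b). Take $k=2$ and $p=(4/n,1-4/n)$. For the add-$\frac12$ (Krichevsky–Trofimov) estimator, $n$ times the loss converges in law, up to a shift, to $N-4\log(N+\frac12)$ with $N\sim\mathrm{Poisson}(4)$. Numerically, this has variance about $0.63$, compared with the optimal $\frac12$.

## 5 Conclusion

We determined, up to absolute constants, how much risk an estimator must accept to reduce the variance of its KL loss. We found the exact constant for vanishing risk, where the Laplace estimator is optimal, and for fixed alphabets at each risk level $\log b$.

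Two questions about constants remain open. For fixed $k$ and non-integer $e^r$, our bounds place the optimal asymptotic value of $1+D$ between $\lceil ke^{-r}\rceil$ and $\lceil k/\lfloor e^r\rfloor\rceil$, which differ by at most a factor of two. We also do not know whether Theorem 3 holds, up to a factor $1+o(1)$, uniformly in $k$ as $n/k\to\infty$.

## References

[1] N. Ay. An information-geometric approach to a theory of pragmatic structuring. *Ann. Probab.*, 2002.

[2] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.

[3] A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

[4] C. L. Canonne, Z. Sun, A. T. Suresh. Concentration bounds for discrete distribution estimation in KL divergence. arXiv:2302.06869.

[5] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

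[6] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[7] Y. Han, S. Jana, Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inf. Theory*, 2023.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[9] D. van der Hoeven, J. Olkhovskaia, T. van Erven. Nearly minimax discrete distribution estimation in Kullback–Leibler divergence with high probability. arXiv:2507.17316.

[10] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 1995.

[11] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak, T. Weissman. Concentration inequalities for the empirical distribution. arXiv:1809.06522.

[12] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

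[13] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[14] J. Rauh. Optimally approximating exponential families. arXiv:1111.0483.

[15] Z. Shang. Instance-specific sharp convergence rate of the add-$\lambda$ estimator via feature space decomposition. arXiv:2611.01828.

## A Proof of Lemma 1

Both sides are linear in $f$. So we may assume that $f$ equals the basis vector $e_i$ on one sequence, with count vector $N$, and vanishes elsewhere. Then $\Psi(x)=x^M$, where $M=N+e_i$. Let $\nu$ be the number of nonzero entries of $M$. The Dirichlet integral gives
$$
\mu:=\mathbb E[x^M]=\frac{(s-1)!\prod_lM_l!}{(n+s)!},\qquad\mathbb E\Big[\frac{x^M}{x_l}\Big]=\mu\,\frac{n+s}{M_l}\quad\text{if }M_l\ge1.
$$
On the facet $x_l=0$, the average of $x^M$ is $\mu(n+s)/(s-1)$ if $M_l=0$, and zero otherwise. The left side of the lemma is thus
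$$
\mu\big[s(s-1)-(s-\nu)(n+s)\big].
$$
On the chosen sequence,
$$T_2+2T_1=\sum_l\frac{N_l(N_l+1)}{x_l}-n(n-1+2s).$$
Since $\sum_{l:M_l\ge1}N_l(N_l+1)/M_l=n+\nu-1$, the right side of the lemma is
$$
\mu\big[(n+s)(n+\nu-1)-n(n-1+2s)\big].
$$
The two expressions agree, because $(n+s)(n+s-1)-n(n-1+2s)=s(s-1)$. ∎

## B Proof of Lemma 2

Write $m_n$ and $\Phi_n$ for the functions associated with $\hat p_n$. Fix a compact convex set $K\subset\Omega$. Implied constants may depend on $K,k,r,d$, and $n$ is taken large. The functions $m_n$ are uniformly bounded on $K$, since $0\le p_im_{n,i}(p)\le\Phi_n(p)\le\log k+R(\hat p_n)$.

**Convergence.** Let $p\in K$ and $p'\in\Delta_k$ satisfy $\|p'-p\|_1\le3/\sqrt n$. Then $\sum_ip_i^2/p_i'=1+O(1/n)$. A change of measure and Cauchy–Schwarz give
$$
\mathbb E_p\big|\langle p',\ell\rangle-\Phi_n(p')\big|\le\Big(\sum_i\frac{p_i^2}{p_i'}\Big)^{n/2}\sqrt{\operatorname{Var}_{p'}\langle p',\ell\rangle}=O(1/n).\tag{11}
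$$
With $p^{(i)}=p+(e_i-p)/\sqrt n$, we have
$$\ell_i=\sqrt n\,\langle p^{(i)},\ell\rangle-(\sqrt n-1)\langle p,\ell\rangle.$$
Define the number $c_i=\sqrt n\,\Phi_n(p^{(i)})-(\sqrt n-1)\Phi_n(p)$. For every $\tilde p\in K$ with $\|\tilde p-p\|_1\le1/\sqrt n$, applying (11) under $\tilde p$ gives $\mathbb E_{\tilde p}|\ell_i-c_i|=O(n^{-1/2})$. Hence
$$
\mathbb E_p\|\ell-m_n(p)\|_1=O(n^{-1/2}),\qquad\|m_n(\tilde p)-m_n(p)\|_1=O(n^{-1/2}).\tag{12}
$$
Chaining the second bound along a segment gives
$$\|m_n(p')-m_n(p)\|_1=O(\|p'-p\|_1+n^{-1/2})\qquad\text{for all }p,p'\in K.$$
By the Arzelà–Ascoli argument, a subsequence of $m_n$ converges locally uniformly on $\Omega$ to a locally Lipschitz function $m$.

**Properties (i) and (ii).** Set $F(p)=\langle p,m(p)\rangle=\lim\Phi_n(p)$, which satisfies (i). By (12), $\ell\to m(p)$ in probability under $p$. Since $\sum_ie^{-\ell_i}=1$, it follows that $\sum_ie^{-m_i(p)}=1$.

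For $p,p'$ as in (11), that bound also gives
$$\Phi_n(p')-\Phi_n(p)=\langle p'-p,m_n(p)\rangle+O(1/n).$$
Summing over $O(\sqrt n)$ steps of a segment and passing to the limit yields
$$
F(p')-F(p)=\int_0^1\big\langle p'-p,\,m(p+t(p'-p))\big\rangle\,dt\qquad\text{for all }p,p'\in\Omega.
$$
Extend $F$ and $m$ to $(0,\infty)^k$ as homogeneous functions of degrees one and zero. The last display determines the derivatives of $F$ tangent to $\Omega$, and $F(p)=\langle p,m(p)\rangle$ determines the radial one. So $\nabla F=m$, which proves (ii).

**Property (iii).** By Rademacher's theorem, $m$ has a derivative $A$ at almost every $p\in\Omega$. It is symmetric, being a Hessian, and $Ap=0$ by homogeneity.

Let $B$ be a symmetric matrix with zero row sums, and put $\|B\|_p^2=\sum_{i,l}B_{il}^2/(p_ip_l)$. By the spectral theorem, $\partial_B=\sum_{i,l}B_{il}\partial_i\partial_l$ is a linear combination of operators $\partial_v^2$ with $v$ tangent to $\Omega$. Differentiating the likelihood twice gives
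$$
\partial_Bm_n(p)=\mathbb E_p\Big[\ell\sum_{a\ne a'}\frac{B_{X_aX_{a'}}}{p_{X_a}p_{X_{a'}}}\Big].
$$
The kernel $B_{il}/(p_ip_l)$ satisfies the hypothesis of (2) and has second moment $\|B\|_p^2$. By Cauchy–Schwarz,
$$
|\langle p,\partial_Bm_n(p)\rangle|\le\sqrt{D(\hat p_n)}\,\|B\|_p .
$$
As $n\to\infty$, the functions $\langle p,\partial_Bm_n\rangle$ converge to $\langle p,\partial_Bm\rangle$ as distributions on $\Omega$.

Since $\langle p,\partial_vm\rangle=0$ almost everywhere, the product rule for distributions gives
$$\langle p,\partial_v^2m\rangle=-\langle v,\partial_vm\rangle=-v^\top Av.$$
Therefore, for almost every $p$,
$$
\Big|\sum_{i,l}B_{il}A_{il}(p)\Big|\le\sqrt d\,\|B\|_p .
$$
Outside a single null set, this holds for a countable dense set of matrices $B$, and hence for all of them. At such a point $p$, choose $B_{il}=p_ip_lA_{il}(p)$, which has zero row sums because $Ap=0$. This gives (iii). ∎

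## C Proof of Lemma 3

Write $\pi_j=\Pr(Z=j)$, so that $\pi_0=1-\omega_1$ and $\pi_0+\pi_1+\omega_2=1$. Set
$$
\rho(t)=nx(1-xt)^{n-1},\qquad\kappa=-\rho',\qquad z_0=(1-x)^n,\qquad z_1=\rho(1).
$$
Both $\rho$ and $\kappa$ are nonnegative and nonincreasing on $[0,1]$. Let $W=1-w$ be the distribution function of $U$, and let $G(t)=\mathbb E[U\mathbf 1\{U\le t\}]$.

The cases $N=1,2$ of (8) give $\mathbb EU=\log2$ and $\mathbb EU^2=2\log\frac43$. Also $\pi_1=\mathbb E[U\rho(U)]$. Integration by parts gives
$$
I=\int_0^1W\kappa=\mathbb E\rho(U)-z_1,\qquad\int_0^1G\kappa=\pi_1-z_1\log2,\qquad\int_0^1t\,\kappa(t)\,dt=1-z_0-z_1.\tag{13}
$$
In particular, $nx\pi_0\le\mathbb E\rho(U)=I+z_1$ and $\pi_1\ge z_1\log2$.

**A bound on $I$.** The binomial series gives $W(t)=\sum_{j\ge1}c_jt^j$, where
$$
c_j=\int_0^1\frac{a(1-a)\cdots(j-1-a)}{j!}\,da>0 .
$$
Thus $c_1=\frac12$, the density $W'$ is increasing, and $jc_j\ge(j-2)c_{j-1}$. Consider
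$$
\psi(t)=2W(t)-t-G(t)=\sum_{j\ge2}\frac{2jc_j-(j-1)c_{j-1}}j\,t^j .
$$
The coefficients with $j\ge3$ are nonnegative, so $\psi(t)/t^2$ is nondecreasing. Hence there is $t_0\in[0,1]$ such that $\psi\le0$ before $t_0$ and $\psi\ge0$ after it. Moreover,
$$
\int_0^1\psi=2(1-\mathbb EU)-\frac12-(\mathbb EU-\mathbb EU^2)=\frac32-\log\frac92<0,
$$
because $e^3<81/4$. As $\kappa$ is nonincreasing, $\int\psi\kappa\le\kappa(t_0)\int\psi\le0$. By (13), this says that
$$
2I\le1+\pi_1-z_0-(1+\log2)z_1 .
$$
Using $\pi_0+\omega_2=1-\pi_1$, we deduce
$$
2(nx\pi_0^2+\omega_2I)\le2\pi_0(I+z_1)+2\omega_2I\le1-\pi_1^2+\pi_0\big((1-\log2)z_1-z_0\big).\tag{14}
$$

**The remainder.** If $z_1\le2z_0$, the last term of (14) is nonpositive and we are done. Suppose that $z_1>2z_0$. We have $2\pi_1-\pi_0=\int_0^1gW'$, where
$$
g(t)=2t\rho(t)-(1-xt)^n=(1-xt)^{n-1}\big((2n+1)xt-1\big).
$$
By convexity, $(1-xt)^n\ge z_0+z_1(1-t)$. Integrating by parts therefore gives
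$$
\int_0^1g=\int_0^1(1-xt)^n\,dt-2z_0\ge\frac{z_1}2-z_0>0.
$$
So $g$ changes sign exactly once, from negative to positive, at some $t_1\in(0,1)$. Since $W'$ is increasing, $2\pi_1-\pi_0\ge W'(t_1)\int_0^1g\ge0$. Together with $\pi_1\ge z_1\log2$ and $\log2>\frac23$, this gives
$$
\pi_1^2\ge\frac{\log2}2\,\pi_0z_1\ge(1-\log2)\,\pi_0z_1 .
$$
The right side of (14) is therefore at most $1$ in this case as well. ∎
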